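# Relative Loss Bounds in Generalized Linear Regression for All Monotone Transfer Functions at Once

Claude

*Autonomous unpublished manuscript*

**Abstract.** In generalized linear regression an on-line learner is compared with the best neuron $x\mapsto\varphi(w\cdot x)$, $w\in\mathbb R^n$, under the matching loss of the transfer function $\varphi$. We treat every nondecreasing $\varphi$. Instances, outcomes, weights and activations are bounded, the number $T$ of trials is known, and the learner may randomize and is charged its expected loss. We first determine the minimax relative loss when $\varphi$ is known. We then give a single strategy that does not depend on $\varphi$ and takes $O(n^2\ln T)$ operations per trial. For every $\varphi$ it matches the worst-case guarantee of the best learner that is told $\varphi$ up to a factor-two distortion of its argument. Both results hold up to logarithmic factors and an additive term of order $n$. To this accuracy, the price of not knowing $\varphi$ is an explicit additive term that does not depend on the dimension. It has order $T^{1/3}$ for the linear, logistic and rectifier functions, and it is negligible for every $\varphi$ when $T\le n^3$.

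## 1 Introduction

We study a prediction game between a learning algorithm, *Learner*, and an opponent, *Nature*. Learner is judged by its *relative loss*, the amount by which its total loss exceeds that of the best *expert* in a given class. In generalized linear regression, one *transfer function* $\varphi$ determines both the experts and the loss. We ask how the smallest achievable relative loss depends on $\varphi$, and how much is lost if Learner does not know $\varphi$.

The game runs as follows.

FOR $t=1,\dots,T$
  Nature shows $x_t\in\mathbb R^n$ with Euclidean norm $\|x_t\|\le1$
  Learner announces a distribution from which $\hat y_t\in[0,1]$ is drawn
  Nature, who sees the distributions but not the draws, reveals $y_t\in[0,1]$
END FOR

A transfer function is any nondecreasing $\varphi:[-1,1]\to[0,1]$. It may have jumps and flat pieces. Let $\mu$ be the image of Lebesgue measure under $\varphi$, so that $\mu$ has total mass 2, and put
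$$\psi(p):=-1+\mu([0,p)).$$
If $\varphi$ is a bijection, then $\psi=\varphi^{-1}$. The *matching loss* of an activation $z\in[-1,1]$ on the outcome $y$ is $\int_{\psi(y)}^z(\varphi(\tau)-y)\,d\tau$. Expert $w$ has activation $w\cdot x_t$ and Learner has activation $\psi(\hat y_t)$. The relative loss is therefore
$$R_T(\varphi,w):=\sum_{t=1}^T\mathbb E\int_{w\cdot x_t}^{\psi(\hat y_t)}(\varphi(\tau)-y_t)\,d\tau, \tag{1}$$
where the expectation is over the draw of $\hat y_t$. Randomization is needed. For $\varphi\equiv\frac12$, Nature can answer each deterministic prediction from the other side of $\frac12$ and force $R_T(\varphi,0)=T/2$.

Throughout, Learner knows $T\ge8n$ and a number $W\ge\sqrt n$. An expert is *admissible* if $\|w\|\le W$ and $|w\cdot x_t|\le1$ for all $t$. We write $R_T(\varphi)$ for the supremum of (1) over admissible experts, and put
$$\ell:=4\ln(TW)\ge8.$$
The letter $C$ denotes positive absolute constants that may change from line to line.

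We use two benchmarks.

- $V_\varphi$ is the minimax value of $R_T(\varphi)$ when $\varphi$ is known.
- $U_\varphi\ge V_\varphi$ is the minimax value of $\sup_{\tilde\varphi\in\mathcal N(\varphi)}R_T(\tilde\varphi)$. Here $\mathcal N(\varphi)$ consists of the functions $\varphi\circ f^{-1}$, where $f$ is an increasing bijection of $[-1,1]$ and both $f$ and $f^{-1}$ are 2-Lipschitz.

In the second game Learner knows its own loss function up to a factor of two.

Forster [5] showed that the linear regression rule of Vovk [18] and of Azoury and Warmuth [2] balances the two extreme outcomes of the current trial. He derived such a rule for general $\varphi$ and asked for a relative loss bound to go with it. For known $\varphi$, gradient methods give bounds of order $\sqrt T$ [10], and logarithmic bounds are available in special cases such as the logistic function [6, 13]. For constant experts, Frongillo, Luo, Mehta and Schneider [8] characterize the minimax relative loss of every proper loss. With binary outcomes, one strategy attains all these values up to a logarithmic factor.

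Predicting well for many losses at once is called omniprediction. For neurons and independent examples it was studied by Gopalan et al. [9] and by Hu, Tian and Yang [11]. Okoroafor, Kleinberg and Kim [17] give on-line bounds of order $\sqrt T$, up to logarithms. Faster rates were obtained for finitely many mixable losses by Chernov and Vovk [3], and infinite classes of mixable losses are treated by Liu, Luo and Ratliff [15]. Luo, Senapati and Sharan [16] run one regression per prediction value and obtain multicalibration error of order $n^{2/3}T^{1/3}$, up to logarithms. We know of no earlier work that determines $V_\varphi$ or $U_\varphi$ for general $\varphi$.

In Sect. 2 we define two explicit numbers $\Lambda$ and $\Gamma$ that measure how flat $\varphi$ is. The second does not depend on $n$. Theorem 1 shows that $V_\varphi$ is essentially $n\Lambda$. Our main result, Theorem 2, gives one efficient strategy with
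$$R_T(\varphi)\le C(\ell\,n\Lambda+\ell^2\,\Gamma)\qquad\text{for all }\varphi\text{ simultaneously.}$$
Theorem 3 shows that the term $\Gamma$ is unavoidable in the neighbourhood of *each* $\varphi$, up to a logarithmic factor and an additive constant. It follows that the strategy satisfies $R_T(\varphi)\le C(\ell^3U_\varphi+\ell n+\ell^2)$ for every $\varphi$.

Here are the orders of magnitude in some examples.

| transfer function | $n\Lambda$ | $\Gamma$ |
|---|---|---|
| $(1+z)/2$, logistic, $\max(z,0)$ | $n$ | $T^{1/3}$ |
| $(1+z^3)/2$ | $n^{2/3}T^{1/3}$ | $T^{1/3}$ |
| $\mu/2$ is the Cantor measure, $\theta=\log_32$ | $n^{(1+\theta)/2}T^{(1-\theta)/2}$ | $T^{1/(2+\theta)}$ |
| a flat piece at a height in $(0,1)$ | $\sqrt{nT}$ | $\sqrt T$ |

Thus, in contrast to the case of constant experts, not knowing the loss can cost a power of $T$.

Several of our tools are borrowed. Choosing the prediction as a zero of a function built from a potential is defensive forecasting [19]. Randomizing between two adjacent values goes back to Foster [7]. Bounding the relative loss by a correlation with the residuals is as in [9, 11]. Our grid has the spacing used by Ditzian and Totik [4], and we refine it adaptively in the spirit of [14, 12]. The unknown $\psi$ is removed by subtracting instances that received similar predictions, an on-line analogue of an idea from econometrics [1].

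## 2 Regression with a Known Transfer Function

For $k\ge1$ and $1\le j\le2^{k-1}$, the closed interval
$$\left[\,2(j-1)^24^{-k},\ 2j^24^{-k}\,\right]$$
and its mirror image under $q\mapsto1-q$ are the *cells* of *level* $k$ and *rank* $j$. We write $k_I$, $j_I$ and $p_I$ for the level, rank and midpoint of a cell $I$. The $2^k$ cells of level $k$ tile $[0,1]$. Each is the union of two *children* of level $k+1$, with ranks $2j-1$ and $2j$. We have
$$|I|=2(2j-1)4^{-k}\le4j4^{-k},\qquad \nu_I:=\max_{q\in I}\min(q,1-q)=2j^24^{-k}. \tag{2}$$
About $4^k$ coin tosses are needed to tell the two ends of $I$ apart.

The *cost* of a cell is
$$\kappa(I):=j_I\,\mu(I).$$
For smooth $\varphi$ this is a discrete version of $\varphi(1-\varphi)/\varphi'$. Let $K\ge1$ be the integer with $4^K\le T/n<4^{K+1}$, and define
$$\Lambda:=\max_{k_I\le K}\kappa(I),\qquad \Gamma:=\max_{k\ge1}\ \max_{\mathcal P}\ \sum_{I\in\mathcal P}\kappa(I),$$
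where $\mathcal P$ runs over the sets of at most $T/4^k$ cells of level $k$. The cells of level 1 show that $\Lambda,\Gamma\ge1$.

Let $I^{(d)}$ be the union of the cells of level $k_I$ that are at most $d$ places from $I$. Put
$$\hat\kappa(I):=j_I\,\mu(I^{(48)})\ge\kappa(I),\qquad H(q,z):=\int_{\psi(q)}^z(\varphi(\tau)-q)\,d\tau.$$
By monotonicity, $H(q,z)$ is the integral of $|\varphi-q|$ over the interval between $\psi(q)$ and $z$. For $p,q\in I$ we have
$$|\psi(p)-\psi(q)|\le\mu(I),\qquad H(q,\psi(p))\le|I|\mu(I)\le4^{1-k_I}\kappa(I). \tag{3}$$

The first lemma takes the place of strong convexity of the loss.

**Lemma 1.** *Let $I$ have level $k$ and rank $j$. Let $q\in I$, $z\in[-1,1]$ and $g=z-\psi(q)$. For every integer $d\ge1$,*
$$j|g|\le j\mu(I^{(d)})+\frac{4^kH(q,z)}{2d}. \tag{4}$$
*If $k\le K$, then*
$$\nu_I\left(g^2+\mu(I)^2\right)\le100\Lambda\left(4^{-k}\hat\kappa(I)+H(q,z)\right). \tag{5}$$
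*If $k\ge K$, then*
$$\nu_I\left(g^2+\mu(I)^2\right)\le C\Lambda\left(n\Lambda/T+H(q,z)\right). \tag{6}$$

*Proof.* Consider the cells strictly between $I$ and another cell of level $k$. Those of rank at least $j$ have length at least $2j4^{-k}$. The others, if any, have ranks $j-1,j-2,\dots,i$ with $i\ge2$, so their mean length is $2(j+i-2)4^{-k}\ge2j4^{-k}$. Hence
$$|p-q|\ge2dj4^{-k}\qquad\text{for all }p\in[0,1]\setminus I^{(d)}. \tag{7}$$
Between $\psi(q)$ and $z$, the set where $\varphi\in I^{(d)}$ has length at most $\mu(I^{(d)})$. By (7), the rest has length at most $4^kH(q,z)/(2dj)$. This proves (4).

Now let $k\le K$. Then
$$j\mu(I^{(d)})\le6d\Lambda. \tag{8}$$
Indeed, if $d\le j/2$, each of the at most $3d$ cells in $I^{(d)}$ has rank at least $j/2$ and hence mass at most $2\Lambda/j$. If $d>j/2$, then $j\mu(I^{(d)})\le2j<4d$.

Put $h=4^kH(q,z)$. If $h\le\Lambda$, then (4) and (8) with $d=1$ give
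$$j^2g^2\le12\Lambda\hat\kappa(I)+\Lambda h/2.$$
If $h>\Lambda$, the choice $d=\lfloor\sqrt{h/\Lambda}\rfloor$ gives $j|g|\le7\sqrt{\Lambda h}$. Also $j^2\mu(I)^2\le\Lambda\hat\kappa(I)$. In both cases
$$j^2\left(g^2+\mu(I)^2\right)\le50\Lambda\left(\hat\kappa(I)+h\right),$$
which is (5).

For (6), apply (5) to the cell $J\supseteq I$ of level $K$. We have $\nu_I\le\nu_J$, $\mu(I)\le\mu(J)$ and $4^{-K}<4n/T$, and $\hat\kappa(J)\le288\Lambda$ by (8). □

Both of our strategies use the following *balancing rule*. In trial $t$ it is given a tiling of $[0,1]$ by cells. Each cell $I$ of the tiling comes with a vector $u_{t,I}\in\mathbb R^m$ of norm at most 2 and a number $\gamma_{t,I}$.

A *position* consists of a point $q\in[0,1]$ and a probability vector $\alpha$ on the one or two cells of the tiling that contain $q$. We put $\alpha_I=0$ for all other cells. The positions form a path from $q=0$ to $q=1$: inside a cell $q$ moves, and at a common endpoint $\alpha$ moves. For a position, let
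$$u=\sum_I\alpha_Iu_{t,I},\qquad\gamma=\sum_I\alpha_I\gamma_{t,I},\qquad v=q(1-q).$$
A subscript $t$ marks the values at the position chosen in trial $t$. With $e_t:=y_t-q_t$, the rule maintains
$$b_t:=\sum_{s\le t}e_su_s,\qquad A_t:=W^{-2}\,\mathrm{Id}+\sum_{s\le t}v_su_su_s^\top.$$
In trial $t$ it considers the function
$$F:=\frac{2u^\top A_{t-1}^{-1}b_{t-1}+(1-2q)a}{1+va}+\gamma,\qquad\text{where } a:=u^\top A_{t-1}^{-1}u,$$
which is continuous along the path. It chooses the end $q=0$ if $F\le0$ there. Otherwise it chooses the end $q=1$ if $F\ge0$ there. In the remaining case it chooses a zero of $F$. Learner then predicts $p_I$ with probability $\alpha_{t,I}$.

**Lemma 2.** *For every sequence of outcomes,*
$$b_T^\top A_T^{-1}b_T+\sum_{t=1}^Te_t\gamma_t\le\ln\frac{\det A_T}{\det A_0}\le\frac{m\ell}2.$$

*Proof.* The choice of position ensures $e_tF_t\le0$. From $y_t^2\le y_t$ we get $e_t^2\le v_t+(1-2q_t)e_t$. Moreover, $A_t^{-1}u_t=A_{t-1}^{-1}u_t/(1+v_ta_t)$, and $A_{t-1}^{-1}-A_t^{-1}$ is positive semidefinite. Therefore
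$$\begin{aligned}
b_t^\top A_t^{-1}b_t-b_{t-1}^\top A_{t-1}^{-1}b_{t-1}+e_t\gamma_t
&\le\frac{2e_tu_t^\top A_{t-1}^{-1}b_{t-1}+e_t^2a_t}{1+v_ta_t}+e_t\gamma_t\\
&\le e_tF_t+\frac{v_ta_t}{1+v_ta_t}\\
&\le\ln(1+v_ta_t)=\ln\frac{\det A_t}{\det A_{t-1}}.
\end{aligned}$$
Summing over $t$ gives the first inequality. Since $v_t\|u_t\|^2\le1$, every eigenvalue of $W^2A_T$ is at most $1+TW^2\le(TW)^2$. This gives the second. □

For a transfer function and an admissible expert, write
$$z_t=w\cdot x_t,\qquad g_t=z_t-\psi(q_t),\qquad D_t=H(q_t,z_t),\qquad D=\sum_tD_t.$$
The relative loss of the prediction $p_I$ in trial $t$ equals $e_t(z_t-\psi(p_I))-D_t+H(q_t,\psi(p_I))$. By (3),
$$R_T(\varphi,w)\le\sum_{t,I}\alpha_{t,I}\,e_t\,(z_t-\psi(p_I))-D+\sum_{t,I}\alpha_{t,I}\,4^{1-k_I}\kappa(I). \tag{9}$$

The lower bounds use one more lemma. For a cell $I$ with $\mu(I)>0$ and $j_I\ge17$, let $z_I$ be the midpoint of the interval $Z_I:=\{\tau:\varphi(\tau)\in I\}$. A *block* for $I$ is a run of $4^{k_I-4}$ trials with independent outcomes in $\{0,1\}$ of mean $\varphi(z_I)$. Its *sign* is the sign of $\sum_t(y_t-\varphi(z_I))$, taken to be $+1$ if the sum vanishes.

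**Lemma 3.** *If $\varepsilon$ is the sign of a block for $I$ and $0<\delta\le\mu(I)/2$, then*
$$\mathbb E\sum_t\int_{z_I+\varepsilon\delta}^{z_I}(\varphi(\tau)-y_t)\,d\tau\ge\frac{\delta j_I}{80},$$
*where the sum is over the trials of the block.*

*Proof.* Write $j=j_I$, $N=4^{k_I-4}$, $p=\varphi(z_I)$, $v=p(1-p)$ and $S=\sum_t(y_t-p)$. Inside the range of integration $\varphi$ takes values in $I$. So the sum is at least $\delta(|S|-N|I|)$, and $N|I|\le j/64$ by (2).

We have $Nv\ge(j-1)^2/256\ge1$, and hence $\mathbb ES^4\le3(Nv)^2+Nv\le4(Nv)^2$. Hölder's inequality gives
$$\mathbb E|S|\ge\frac{(\mathbb ES^2)^{3/2}}{(\mathbb ES^4)^{1/2}}\ge\frac{\sqrt{Nv}}2\ge\frac{j-1}{32}.$$
Finally, $(j-1)/32-j/64\ge j/80$. □

**Theorem 1.** *For every transfer function, $V_\varphi\le C\ell\,n\Lambda$. If $\Lambda>32$, then $V_\varphi\ge n\Lambda/160$. In all cases*
$$V_\varphi\ge\frac n2\int_{-1}^1\min(\varphi,1-\varphi)\,d\tau.$$

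*Proof.* For the upper bound, use the balancing rule with the cells of level $K$, with $u_{t,I}=(x_t,-\psi(p_I))\in\mathbb R^{n+1}$, and with $\gamma_{t,I}=0$. Put $\tilde w=(w,1)$. The first sum in (9) equals $\tilde w\cdot b_T$, and the last is at most $16n\Lambda$. By Jensen's inequality, (3) and (6),
$$\tilde w^\top A_T\tilde w\le2+2\sum_{t,I}\alpha_{t,I}\nu_I\left(g_t^2+\mu(I)^2\right)\le C\Lambda(n\Lambda+D).$$
Lemma 2 and the Cauchy–Schwarz inequality give
$$\tilde w\cdot b_T\le\sqrt{n\ell\cdot C\Lambda(n\Lambda+D)}\le D+C\ell\,n\Lambda.$$
The upper bound now follows from (9).

For the lower bounds we may use fewer than $T$ trials. An additional trial with $x_t=0$ and $y_t=\varphi(0)$ contributes a nonnegative amount to (1).

Let $\Lambda>32$, and let $I$ attain $\Lambda$. Then $j_I\ge17$. Nature plays $n$ independent blocks for $I$, using the $i$-th unit vector as the instance in block $i$. Let $\varepsilon_i$ be the sign of block $i$, let $\delta=\mu(I)/2$, and put $w_i=z_I+\varepsilon_i\delta$. This expert is admissible.

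Split each integral in (1) at $z_I$. Given the past, the part from $z_I$ to $\psi(\hat y_t)$ has nonnegative expectation, because $\varphi$ is nondecreasing and $y_t$ has mean $\varphi(z_I)$. By Lemma 3, the other parts have total expectation at least $n\delta j_I/80=n\Lambda/160$. Some sequence attains at least this value.

For the last bound, show each unit vector once with a fair coin as the outcome, and take $w_i=2y_i-1$. If Learner's activation is $\zeta$, its expected relative loss in the trial is
$$\tfrac12\int_{-1}^\zeta\varphi\,d\tau+\tfrac12\int_\zeta^1(1-\varphi)\,d\tau\ge\tfrac12\int_{-1}^1\min(\varphi,1-\varphi)\,d\tau.\qquad\square$$

## 3 Regression with an Unknown Transfer Function

The strategy of Theorem 1 needs the numbers $\psi(p_I)$. One could treat them as additional regression coefficients, but the same analysis would then charge every cell the largest cost $\Lambda$. We want to charge each cell only for the costs in its own vicinity.

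To this end we subtract from $x_t$ an average of earlier instances that received nearly the same prediction. The difference enters a single regression in dimension $n$. What remains is one unknown constant per cell, and it does little harm if the residuals in that cell nearly cancel.

**The strategy.** Each cell $I$ carries a *reference point* $r_I\in\mathbb R^n$, a *weight* $N_I$, and two numbers $M_I^+,M_I^-$. When $I$ is created, $N_I=0$ and $M_I^\pm=1/T$. The first tiling consists of the two cells of level 1, with $r_I=0$. In trial $t$, Learner does the following.

1. Apply the balancing rule to the current tiling with
$$u_{t,I}=x_t-r_I,\qquad\gamma_{t,I}=\frac{M_I^+-M_I^-}{2j_I}.$$
2. After seeing $y_t$, add $\alpha_{t,I}$ to $N_I$ and multiply $M_I^\pm$ by $1\pm\alpha_{t,I}e_t/(2j_I)$.
3. If a cell $J$ of the tiling has $N_J\ge\ell4^{k_J}$, replace it by its two children. Give both the reference point $\frac1{N_J}\sum_{s\le t}\alpha_{s,J}x_s$.

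None of this depends on $\varphi$. From now on, sums over cells run over all cells ever created, and $N_I$ and $M_I^\pm$ denote final values. Put $S_I:=\sum_t\alpha_{t,I}e_t$.

**Lemma 4.** *On every sequence, $b_T^\top A_T^{-1}b_T\le n\ell$, and every created cell satisfies*
$$N_I\le2\ell4^{k_I},\qquad|S_I|\le12\ell j_I.$$
*Moreover, $\sum_I\hat\kappa(I)\le C\ell\,\Gamma$ for every transfer function.*

*Proof.* Step 3 gives $N_I\le\ell4^{k_I}+1\le2\ell4^{k_I}$. The weights sum to $T$. So for $k\ge2$, the number of cells created at level $k$ is at most $2T/(\ell4^{k-1})\le T/4^k$. The bound $T/4^k$ also holds for $k=1$, since $T\ge8$. In particular, at most $\log_4T\le\ell$ levels occur and at most $T/3$ cells are created.

If $J$ is at most 48 places from $I$, then $j_I\le49j_J$. Hence $\hat\kappa(I)$ is at most 49 times the total cost of the cells in $I^{(48)}$. Shifting the created cells of level $k$ by a fixed number of places yields at most $T/4^k$ distinct cells, whose total cost is at most $\Gamma$. There are 97 shifts, so each level contributes at most $49\cdot97\,\Gamma$ to $\sum_I\hat\kappa(I)$.

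In trial $t$, Step 2 changes the sum of all the $M_I^\pm$ by exactly $e_t\gamma_t$. Their initial values sum to less than 1. By Lemma 2,
$$b_T^\top A_T^{-1}b_T+\sum_I\left(M_I^++M_I^-\right)\le1+n\ell/2\le n\ell.$$
All terms on the left are nonnegative. This proves the first claim and shows that $\ln(TM_I^\pm)\le\ln(Tn\ell)\le\ell$. Since $\ln(1+\xi)\ge\xi-\xi^2$ for $|\xi|\le\frac12$, we obtain
$$\frac{|S_I|}{2j_I}\le\ell+\frac1{4j_I^2}\sum_t\alpha_{t,I}e_t^2.$$
If $I\subseteq[0,\frac12]$, use $e_t^2\le|e_t|\le e_t+2q_t$. Otherwise use $e_t^2\le-e_t+2(1-q_t)$. In both cases
$$\sum_t\alpha_{t,I}e_t^2\le|S_I|+2\nu_IN_I\le|S_I|+8\ell j_I^2.$$
Thus $|S_I|/(2j_I)\le3\ell+|S_I|/(4j_I)$, which gives the bound on $|S_I|$. □

**Theorem 2.** *Let $T\ge8n$ and $W\ge\sqrt n$. On every sequence with $\|x_t\|\le1$ and $y_t\in[0,1]$, and simultaneously for all nondecreasing $\varphi:[-1,1]\to[0,1]$, the strategy satisfies*
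$$R_T(\varphi)\le C\left(\ell\,n\Lambda+\ell^2\,\Gamma\right).$$
*A trial takes $O(n^2\ln T)$ arithmetic operations and the solution of one polynomial equation of degree at most three.*

*Proof.* Fix $\varphi$ and an admissible $w$, and put $c_I:=w\cdot r_I-\psi(p_I)$. Then $z_t-\psi(p_I)=w\cdot u_{t,I}+c_I$. By Lemma 4, the last sum in (9) is at most $8\ell\sum_I\kappa(I)\le C\ell^2\Gamma$. Hence
$$R_T(\varphi,w)\le w\cdot b_T+\sum_IS_Ic_I-D+C\ell^2\Gamma. \tag{10}$$
We spend half of $D$ on each of the first two terms.

For a cell $J$ that was split, write $\langle\xi\rangle_J:=\frac1{N_J}\sum_s\alpha_{s,J}\xi_s$. If $I$ is a child of $J$, then $w\cdot r_I=\langle g+\psi(q)\rangle_J$. All points $q_s$ with positive weight in this average lie in $J$. By (3),
$$|w\cdot r_I-\psi(p)|\le\mu(J)+\langle|g|\rangle_J\qquad\text{for all }p\in J. \tag{11}$$

*The constants $c_I$.* A cell of level 1 has $|c_I|\le1$ and contributes at most $12\ell$ to $\sum_IS_Ic_I$. The two children of a split cell $J$ have rank at most $2j_J$. By Lemma 4, (11), and (4) with $d=48$, they contribute together at most
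$$\begin{aligned}
48\ell j_J\left(\mu(J)+\langle|g|\rangle_J\right)
&\le96\ell\,\hat\kappa(J)+\frac{\ell4^{k_J}}{2N_J}\sum_t\alpha_{t,J}D_t\\
&\le96\ell\,\hat\kappa(J)+\frac12\sum_t\alpha_{t,J}D_t.
\end{aligned}$$
The last step uses the splitting condition. Summing over $J$ and applying Lemma 4 gives
$$\sum_IS_Ic_I\le\frac D2+C\ell^2\Gamma. \tag{12}$$

*The regression term.* We have $v_t\le\nu_I$ whenever $\alpha_{t,I}>0$. So Jensen's inequality gives
$$w^\top A_Tw\le1+\sum_I\nu_I\sum_t\alpha_{t,I}(z_t-w\cdot r_I)^2.$$
Each cell of level 1 contributes at most $4\ell$ to this sum. Let
$$G_I:=\nu_I\sum_t\alpha_{t,I}\left(g_t^2+\mu(I)^2\right).$$
If $I$ is a child of $J$ and $\alpha_{t,I}>0$, then (11) with $p=q_t$ yields
$$(z_t-w\cdot r_I)^2\le3g_t^2+3\mu(J)^2+3\langle g^2\rangle_J.$$
Since $\nu_I\le\nu_J$ and $N_I\le2\ell4^{k_J+1}\le8N_J$, the cell $I$ contributes at most $3G_I+24G_J$. Therefore
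$$w^\top A_Tw\le1+8\ell+51\sum_IG_I.$$
Apply (5) to the cells of level at most $K$ and (6) to the others. With Lemma 4 this gives
$$\sum_IG_I\le C\Lambda\Big(D+\sum_IN_I4^{-k_I}\hat\kappa(I)+n\Lambda\Big)\le C\Lambda X,$$
where $X:=D+\ell^2\Gamma+n\Lambda$. Thus $w^\top A_Tw\le C\Lambda X$. By the Cauchy–Schwarz inequality and Lemma 4,
$$w\cdot b_T\le\sqrt{n\ell\cdot C\Lambda X}\le\frac X2+C\ell\,n\Lambda. \tag{13}$$
Inserting (12) and (13) into (10) cancels $D$ and proves the bound.

*Running time.* Keep the tiling in a balanced search tree and maintain $A_t^{-1}$ by rank-one updates. One value of $F$ costs $O(n^2)$ operations. If neither end of the path is chosen, bisection finds with $O(\ln T)$ values a piece that contains a zero of $F$ and on which only $q$ or only $\alpha$ moves. On this piece $(1+va)F$ is a polynomial of degree at most three in the moving parameter. Steps 2 and 3 concern at most two cells and cost $O(n+\ln T)$ if the sums $\sum_s\alpha_{s,J}x_s$ are stored. □

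We now show that the term $\Gamma$ is needed near every transfer function. Nature uses many blocks at different heights. Afterwards it slides the graph of $\varphi$ at each height in the direction that helps the expert.

**Theorem 3.** *For every transfer function,*
$$U_\varphi\ge\frac{\Gamma-65}{C\ln T}.$$
*The sequences that force this use only the first coordinate of the instances.*

*Proof.* Since $U_\varphi\ge0$, we may assume $\Gamma>65$. Let a set $\mathcal P$ of at most $T/4^k$ cells of level $k$ attain $\Gamma$.

*Selecting cells.* The masses of the cells of one level sum to at most 4. So the cells of rank at most 16 have total cost at most 64. The cells of $\mathcal P$ with mass at most $1/T$ have total cost at most 1. Discard both kinds.

Classify the remaining cells by the dyadic interval that contains their mass, and by their place from the left modulo 41. Some class has total cost at least $(\Gamma-65)/(C\ln T)$. Let $I_1,\dots,I_r$ be its cells from left to right, with masses in $(2\delta,4\delta]$.

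Form five groups: the cell $I_1$, the cell $I_r$, and the cells $I_i$ with $1<i<r$ in each of the three residue classes of $i$ modulo 3. One group has at least a fifth of the cost of the class. If it is one of the first two, a single block for its cell $I$ gives $V_\varphi\ge\kappa(I)/160$, exactly as in the proof of Theorem 1, and we are done.

Otherwise call the cells of the group *targets*. Each target $I$ has two neighbours $I^-,I^+$ in the list, and the triples $(I^-,I,I^+)$ are disjoint.

*The sequence and the transfer function.* Nature plays one independent block for each target $I$, with instance $(z_I,0,\dots,0)$. This takes at most $T$ trials. Let $\varepsilon_I$ be the sign of the block. The expert is $w=(1,0,\dots,0)$.

Let $\chi_I$ be the continuous function that rises linearly from 0 to 1 across $Z_{I^-}$, falls linearly to 0 across $Z_{I^+}$, and is locally constant elsewhere. Put
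$$f(\tau):=\tau-\delta\sum_{\text{targets }I}\varepsilon_I\chi_I(\tau),\qquad\tilde\varphi:=\varphi\circ f^{-1}.$$
The supports of the $\chi_I$ do not overlap, and $\delta|\chi_I'|\le\frac12$. So $f$ fixes $\pm1$ and $\frac12\le f'\le\frac32$. Hence $\tilde\varphi\in\mathcal N(\varphi)$, and its function $\tilde\psi$ is $f\circ\psi$. Any remaining trials have $x_t=0$ and $y_t=\tilde\varphi(0)$.

*The relative loss.* Fix a target $I$, and write $j=j_I$ and $p=\varphi(z_I)$. On $Z_I$ we have $f(\tau)=\tau-\varepsilon_I\delta$. After a change of variables, a trial of this block contributes to $R_T(\tilde\varphi,w)$ the mean over $\hat y_t$ of
$$\int_{z_I+\varepsilon_I\delta}^{z_I}(\varphi(\tau)-y_t)\,d\tau+\int_{z_I}^{\psi(\hat y_t)}(\varphi(\tau)-y_t)f'(\tau)\,d\tau. \tag{14}$$
By Lemma 3, the first integrals have total expectation at least $\delta j/80$.

The second integral needs care, because $f$ depends on $y_t$. Let $\mathbb E_t$ denote expectation given the outcomes before trial $t$, and put $\beta_t:=\mathbb E_t[\varepsilon_I(y_t-p)]$. Given these outcomes, the signs of the other blocks are independent of $y_t$. Therefore
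$$\mathbb E_t\left[(\varphi(\tau)-y_t)f'(\tau)\right]=(\varphi(\tau)-p)\,\mathbb E_tf'(\tau)+\delta\beta_t\chi_I'(\tau).$$
Multiplied by the sign of $\tau-z_I$, this is at least
$$\tfrac12|\varphi(\tau)-p|-\delta|\beta_t||\chi_I'(\tau)|.$$
Where $\chi_I'\ne0$, the value $\varphi(\tau)$ lies in $I^-$ or $I^+$, at least 41 places from $I$. There (7) gives $|\varphi(\tau)-p|\ge\rho:=80j4^{-k}$. So for almost every $\tau$ the last expression is at least
$$\delta|\chi_I'(\tau)|\,(\rho-|\beta_t|)\ge-\delta|\chi_I'(\tau)|\,\frac{\beta_t^2}{4\rho}.$$
On either side of $z_I$ the integral of $|\chi_I'|$ is 1. Whatever Learner predicts, the second integral in (14) thus has conditional expectation at least $-\delta\beta_t^2/(4\rho)$.

Let $\sigma:=\sum_t\mathbb E\beta_t^2$ and $Y:=\sum_t\beta_t(y_t-p)$, with sums over the block. Then $\mathbb E[\varepsilon_IY]=\sigma$ and $\mathbb EY^2=p(1-p)\sigma$. The Cauchy–Schwarz inequality gives $\sigma\le p(1-p)\le2j^24^{-k}$. So the second integrals have total expectation at least $-\delta j/160$.

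Each target therefore contributes at least $\delta j/160\ge\kappa(I)/640$ in expectation. Summing over the targets, some realization of the outcomes and of $\tilde\varphi$ attains the stated bound. □

**Corollary 1.** *For every transfer function $\varphi$ and every sequence, the strategy of Theorem 2 satisfies*
$$\sup_{\tilde\varphi\in\mathcal N(\varphi)}R_T(\tilde\varphi)\le C\left(\ell^3U_\varphi+\ell n+\ell^2\right).$$
*If $T\le n^3$, it also satisfies $R_T(\varphi)\le C\ell^2(V_\varphi+n)$.*

*Proof.* Passing from $\varphi$ to $\tilde\varphi\in\mathcal N(\varphi)$ at most doubles $\mu$, and hence at most doubles $\Lambda$ and $\Gamma$. Theorems 1 and 3 give
$$n\Lambda\le160V_\varphi+32n,\qquad\Gamma\le C\ell\,U_\varphi+65.$$
The first claim now follows from Theorem 2 and $V_\varphi\le U_\varphi$.

For the second, consider at most $T/4^k$ cells of level $k$. If $k\le K$, their total cost is at most
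$$\min\left(\Lambda T4^{-k},\,2^{k+1}\right)\le(4\Lambda T)^{1/3}.$$
A child costs at most twice as much as its parent. So if $k>K$, their total cost is at most $2^{k-K}\Lambda T4^{-k}\le2n\Lambda$. For $T\le n^3$ we conclude that $\Gamma\le2n\Lambda$. □

The table in Sect. 1 follows by counting costs at level $k$.

- In the first row all costs are bounded, and a constant fraction of the cells have cost of order 1.
- In the second row any $m$ cells have total cost $O((m4^k)^{1/3})$, and the central cells have cost of order $4^{k/3}$.
- In the third row the largest costs have order $2^{k(1-\theta)}$, and about $2^{k\theta}$ cells have such a cost.
- In the last row one cell has cost of order $2^k$.

In every case the costs of one level sum to at most $2^{k+1}$.

Learner need not know the scale of the activations. For $\varphi:\mathbb R\to[0,1]$, $w\in\mathbb R^n$ and any positive $B\ge\|w\|$, Theorem 2 applies to $\tau\mapsto\varphi(B\tau)$ and $w/B$. All losses are then multiplied by $B$, and Learner's activation is clipped to $[-B,B]$.

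For the logistic function and $B\ge\ln T$ there is no clipping, because all predictions lie in $[1/T,1-1/T]$. In the original scale, cells of rank 1 cost at most $B$ and all others at most 8. The relative entropic loss is thus $O(\ell nB+\ell^2(B+T^{1/3}))$.

## 4 Conclusion

Up to logarithmic factors and an additive term of order $n$, the costs $\kappa(I)$ determine the difficulty of generalized linear regression with the matching loss. If $\varphi$ is known, Nature does best to use the most expensive cell once in each coordinate, which gives $n\Lambda$ (Theorem 1). If $\varphi$ is even slightly uncertain, Nature can also use many different cells once each, which gives $\Gamma$ (Theorem 3). Theorem 2 shows that Nature can do no better, even against a learner that knows nothing about $\varphi$ and spends little more time than linear regression does.

Some gaps remain. We have not determined the logarithmic factors. The additive term matters for steep transfer functions: for the logistic function it becomes $nB$, whereas a learner that knows this function can achieve logarithmic dependence on $B$ [6]. It would be interesting to remove this term at the same computational cost. Finally, our balancing rule differs from the rule in Theorem 4 of [5], and we make no claim about the relative loss of that rule.
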